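# Convergence Analysis of Tsetlin Machines on Finite Training Sets: From Generalization to Catastrophic Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tsetlin Machine (TM) classifies Boolean inputs by a vote of $m$ conjunctive clauses, trained towards a voting target $T$. Existing convergence theory assumes unlimited fresh samples. It finds that wrong labels prevent convergence, that irrelevant bits do not, and that $m/T$ only has to be large enough. This paper asks what the positive-polarity TM converges to on $n$ fixed samples, which the irrelevant bits allow it to tell apart. We find a threshold near $m/T=n$. Below it, the TM generalizes from correct labels and cannot converge under wrong labels. Above it, the TM converges quickly, wrong labels included, but then outputs 1 on almost every new input. With enough irrelevant bits, the same collapse occurs even when all labels are correct. The threshold is located up to logarithmic factors and a factor $s^2n^{1/(2s^2)}$, where $s$ is the granularity hyperparameter. The results hold for the unmodified feedback rules and for automata of any depth.

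## 1 Introduction

A Tsetlin Machine (Granmo, 2018) represents a class by a collection of conjunctive clauses. Within each clause, one Tsetlin Automaton (TA) per literal decides whether that literal is included. Positive samples drive the TAs through Type I feedback, and negative samples through Type II feedback. A positive sample stops generating feedback once $T$ clauses vote for it.

Convergence has been studied for the 1-bit operators (Zhang et al., 2022), for XOR (Jiao et al., 2022), and for conjunctions under a modified learning rule (Belaid et al., 2025). The closest work is that of Zhang et al. (2026), who treat $k$-bit operators and two kinds of noise. They conclude that wrong labels make the TM non-absorbing, whereas irrelevant bits are harmless if $m/T$ is at least a number determined by the operator. They also observe that spare clauses pick up irrelevant literals whose effects cancel. Overfitting of TMs has been reported experimentally by Sharma et al. (2023).

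The non-absorbing result relies on one input recurring with both labels. In a finite training set with many irrelevant bits, all inputs are distinct, so one kind of noise removes the conflict caused by the other. *Does the TM then converge after all, and what has it learned if it does?*

Table 1 summarizes the answer. In the terminology of Mallinar et al. (2022), the TM overfits catastrophically. Unlike the benign overfitting of some large linear models (Bartlett et al., 2020), its error under wrong labels does not recover however many clauses are added.

| | $0<\alpha<1$ | $\alpha>1+1/(2s^2)$ |
|---|---|---|
| Correct labels | Absorbed, test error tends to 0 (Theorem 4) | Absorbed, outputs 1 on almost all inputs (Theorem 5) |
| Labels flipped at a fixed rate | Never absorbed (Theorem 3) | Absorbed, outputs 1 on almost all inputs (Theorems 1, 2) |

Table 1: Behavior as $n\to\infty$ for a fixed non-constant operator, fixed $s$ and $T$, and $m/T=n^\alpha$. The inference threshold is $\lceil T/2\rceil$, and the number of irrelevant bits is a sufficiently large power of $n$.

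The main contribution is the right column. To our knowledge, it is the first analysis of the test error that TM training produces on a finite training set. Listing absorbing states is not enough here, because good and bad ones coexist. We must determine which kind the training reaches.

Two tools come from learning theory. Lemma 4 adapts the leave-one-out argument for the perceptron (Vapnik & Chervonenkis, 1974; see Freund & Schapire, 1999). The error bound in Theorem 4 adapts the sampling argument for voting classifiers of Schapire et al. (1998).

## 2 Notations of the TM and the Training Set

**Samples.** An input $X=(x,z)$ has $k\ge1$ relevant bits $x$ and $q$ irrelevant bits $z$, and $d=k+q$. The vector $z$ is uniform and independent of $(x,y)$, where $y$ is the label. The law of $(x,y)$ is arbitrary, except that each label has probability at least $c_0>0$.

The training set consists of $n\ge2$ independent samples $(X_i,y_i)$. Each training step draws one of them uniformly at random. We write $\Lambda=\ln(nq)$, and $c,C$ denote positive constants that depend only on $k$ and $c_0$. The training set lacks a negative sample with probability at most $C/n$, and we include this event in our failure probabilities.

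**Clauses.** As in Zhang et al. (2026), all $m$ clauses have positive polarity. Each has one TA for each of the $2d$ literals. We number the TA states $-N+1,\dots,N$, and a literal is included when its state is at least 1. A clause *fires* on $X$ if all its included literals are true on $X$. The vote $v(X)$ is the number of firing clauses. In testing, empty clauses are ignored, and the output is 1 if the vote is at least $Th$. Throughout, $1\le T\le m$, $s\ge2$, and $N\ge1$ is arbitrary.

**Training.** On a positive sample, each clause independently receives Type I feedback with probability $u_1$. On a negative sample, each independently receives Type II feedback with probability $u_2$. Here
$$u_1=\frac{T-\min(T,v(X))}{2T},\qquad u_2=\frac{T+\min(T,v(X))}{2T}.\tag{1}$$
Give every TA its own sequence of independent coins, each showing *down* with probability $1/s$. The $r$-th Type I feedback to a clause uses the $r$-th coin of each of its TAs. The standard feedback tables are then equivalent to Table 2.

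| Feedback | Situation | Move of the TA |
|---|---|---|
| Type I | Clause fires, literal true | $+1$ unless the coin shows down |
| Type I | Otherwise | $-1$ if the coin shows down |
| Type II | Clause fires, literal false | $+1$ |
| Type II | Otherwise | None |

Table 2: Feedback rules. Moves beyond the extreme states are omitted.

A *round* is a step that draws a positive sample with fewer than $T$ votes. Type I feedback occurs only in rounds.

**Initialization.** We cover both usual choices.

- **(R)** Every TA starts independently and uniformly in state 0 or 1.
- **(E)** Every TA starts in state 0.

Under (E), nothing moves until a negative sample $i_0$ is first drawn. Then $u_2=1$, so in every clause the $d$ literals false on $X_{i_0}$ move to state 1. We regard this as the starting state and condition on $i_0$, which is independent of the irrelevant bits.

The *pool* consists of all $2d$ literals under (R), and of these $d$ literals under (E). If the pool has size $D$, each pool literal starts in state 1 independently with probability $d/D$. All remaining TAs start in state 0.

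**Absorption.** A state *fits* the training set if every positive sample has at least $T$ votes and every negative sample has none. The fitting states are exactly the absorbing states. Indeed, Type II feedback changes any clause that fires on a negative sample. If a positive sample has fewer than $T\le m$ votes, Type I feedback can lower an included literal of a non-firing clause. An absorbed TM has no empty clause, so its training and testing votes agree.

## 3 Convergence Analysis on a Finite Training Set

Let $\gamma=1+1/(2s^2)$. For a sufficiently large constant $C_1=C_1(k,c_0)$, consider the condition
$$q\ge C_1(\ln n)^3,\qquad m/T\ge C_1s^2\Lambda^3n^\gamma.\tag{2}$$

**Theorem 1.** *Under Eq. (2), with probability at least $1-C/n$, the TM is absorbed after fewer than $8Ts\ln d$ rounds.*

The labels may be wrong, and the bound on the rounds depends on none of $n$, $m$ and $N$. The proof requires Lemmas 1–3. Lemma 1 identifies clauses that come to serve one positive sample just by losing literals at random. Lemma 2 shows that all positive samples obtain such clauses at the same moment, which ends Type I feedback. Lemma 3 estimates how common these clauses are.

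The *free clause* $F_j(r)$ is the conjunction of those literals of clause $j$ that start in state 1 and have no down among their first $r$ coins. Clause $j$ is *private to sample $i$ at stage $K$* if $F_j(K)$ fires on $X_i$ and on no other training sample. Given the training set, this depends only on the starting state and the coins of clause $j$.

**Lemma 1.** *Let clause $j$ be private to a positive sample $i$ at stage $K$. Whenever it has received exactly $K$ Type I feedbacks, it fires on $X_i$ and on no other training sample.*

**Proof of Lemma 1:** Compare the clause with a copy whose TAs move down at each down coin and otherwise stay. After $r$ Type I feedbacks, the copy is $F_j(r)$. We claim that while $r\le K$, every TA is at least as high as its copy, with equality for literals false on $X_i$.

If the claim holds at some step, the clause includes all literals of $F_j(K)$, so it fires on no sample other than $i$. Type II feedback therefore leaves it unchanged. Type I feedback acts on it as on the copy, unless the sample is $i$ and the clause fires. In that case, literals false on $X_i$ still move as in the copy, and the others are not lowered.

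The claim follows by induction. At $r=K$, the copy includes no literal false on $X_i$, and so neither does the clause. ■

The difficulty is that the clauses are coupled through $u_1$, which depends on the whole history. We handle all possible sequences of values of $u_1$ at once.

**Lemma 2.** *Fix the training set and an integer $K\ge1$. Suppose that, for each positive sample, a given clause is private to it at stage $K$ with probability at least $\pi$, where*
$$m\pi\ge9K(50TK+16\ln n).\tag{3}$$
*Then, with probability at least $1-1/n$, the sum of $u_1$ over all rounds is less than $K+3\sqrt K$, and the TM is absorbed after fewer than $8TK$ rounds.*

**Proof of Lemma 2:** Let $V_{j,t}$ be independent uniform variables on $[0,1]$. Clause $j$ receives feedback in the $t$-th round if $V_{j,t}\le u_1$.

A *schedule* is a sequence $w=(w_1,\dots,w_R)$ in $\{1/(2T),\dots,T/(2T)\}$ whose partial sums first reach $K+3\sqrt K$ at index $R$. Its sum $W$ is at most $9K/2$. Thus $2Tw$ is a composition of an integer not exceeding $9TK$, and there are at most $2^{9TK}$ schedules.

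Fix a schedule, and let $B_{j,t}$ count the indices $t'\le t$ with $V_{j,t'}\le w_{t'}$. Chebyshev's inequality gives
$$P(B_{j,R}\le K)\le\frac{W}{(W-K)^2}\le\frac{K+3\sqrt K}{9K}<\frac12.$$
The count can pass from $K$ to $K+1$ only once, so
$$\sum_{t=0}^{R-1}w_{t+1}P(B_{j,t}=K)=P(B_{j,R}>K)>\frac12.$$
Hence there is a deterministic index $t(w)<R$ with $P(B_{j,t(w)}=K)\ge1/(9K)$.

For a positive sample $i$, count the clauses that are private to $i$ at stage $K$ and satisfy $B_{j,t(w)}=K$. This count is binomial with mean $M\ge50TK+16\ln n$. By Chernoff's bound, it is below $T$ with probability at most $e^{-M/8}\le2^{-9TK}n^{-2}$. With probability at least $1-1/n$, it is therefore at least $T$ for every positive $i$ and every $w$.

On this event, suppose that the sum of $u_1$ in the actual run reaches $K+3\sqrt K$. The values up to that round form a schedule $w$. By Lemma 1, just after round $t(w)$, every positive sample has $T$ clauses that fire on it alone. Type II feedback cannot change these clauses, so no further round occurs. This contradicts $t(w)<R$.

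Each round contributes at least $1/(2T)$ to a sum below $4K$, so there are fewer than $8TK$ rounds. After the last round, TAs can only rise, and the state is eventually constant. In a finite Markov chain, that state is almost surely absorbing. ■

Put $K_*=\ln d/\ln\frac{s}{s-1}$. Then $(1-1/s)^{K_*}=1/d$ and $(s-1)\ln d\le K_*\le s\ln d$.

**Lemma 3.** *If $q\ge C_1(\ln n)^3$, there is an integer $1\le K\le K_*$ such that, with probability at least $1-1/n$ over the irrelevant bits, one may take $\pi=c\,n^{-\gamma}/\sqrt{\ln n}$ in Lemma 2.*

The proof of Lemma 3 is in Appendix A.

**Proof of Theorem 1:** Take $K$ and $\pi$ from Lemma 3. Since $K\le s\ln d\le Cs\Lambda$, Eq. (2) implies Eq. (3), and Lemma 2 applies. ■

We choose $C_1$ large enough that Eq. (2) also gives this conclusion for $n+1$ samples.

**Remark 1.** *Few rounds also means few steps. Between rounds, TAs only rise, and a clause stops firing on a negative sample after at most $N$ Type II feedbacks from it. Each pair of a clause and a negative sample is selected with probability at least $1/(2n)$ per step. By Chernoff's bound and a union bound, the expected wait for the next round or for absorption is $O(n(N+\ln(mn)))$ steps.*

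**Remark 2.** *Lemma 2 needs no distributional assumption. Under (R), suppose that any two training inputs differ in at least $\delta d\ge4\ln(2n)$ bits. Take the largest $K$ with $p=\frac12(1-1/s)^K\ge\ln(2n)/(\delta d)$. Then $F_j(K)$ fires on $X_i$ with probability $(1-p)^d\ge(2n)^{-4/\delta}$. Given this, it fires on any specified other sample with probability at most $1/(2n)$. Thus $\pi=\frac12(2n)^{-4/\delta}$ is valid, and for fixed $\delta$, polynomially many clauses force absorption on any such training set.*

## 4 Analysis under Wrong Labels

We now determine what the absorbed TM predicts. The label assumptions of Theorems 2 and 3 both hold when the labels of any operator are flipped independently with probability $\eta\in(0,1/2]$.

**Theorem 2.** *Suppose that Eq. (2) holds and that $P(y=1\mid x)\ge\eta$ for every $x$. For a new input $X$,*
$$P\big(\text{the TM is absorbed with }v(X)\ge T\big)\ge1-\frac{CTs\Lambda}{\eta n}.$$

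Thus, if $\eta n/(Ts\Lambda)\to\infty$, the TM outputs 1 on almost all inputs for every $Th\le T$. For the $k$-bit AND operator with uniform inputs, its error against the correct labels tends to $1-2^{-k}$. The noise rate may even tend to zero.

The reason is that very few positive samples ever trigger feedback. All the others, including those with wrong labels, are fitted without having been used. Lemma 4 makes this precise.

**Lemma 4.** *Under Eq. (2), let $(X,y)$ be a new sample, and let $\mathcal B$ be the event that the TM fails to be absorbed in a state with $v(X)\ge T$. Then $P(\mathcal B,\,y=1)\le CTs\Lambda/n$.*

**Proof of Lemma 4:** Train on $n+1$ samples, with independent randomness at each step. For each $i$, define another run from the same initial TA states by skipping the steps that draw $i$. This is a correctly distributed run on the other $n$ samples, for which $(X_i,y_i)$ is new. Let $\mathcal B_i$ be its failure event.

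Suppose that the full run is absorbed, that $y_i=1$, and that $i$ is never drawn in a round. The skipped steps then change nothing, so both runs reach the same final state. That state fits all $n+1$ samples, so $\mathcal B_i$ does not occur.

By Theorem 1, outside an event of probability $C/n$, fewer than $8Ts\ln d$ indices satisfy both $y_i=1$ and $\mathcal B_i$. Symmetry among the indices gives
$$P(\mathcal B,\,y=1)\le\frac{8Ts\ln d}{n+1}+\frac Cn.\qquad■$$

**Proof of Theorem 2:** Given $X$, the new label is independent of the training run. Hence $P(\mathcal B,\,y=1)\ge\eta P(\mathcal B)$, and Lemma 4 applies. ■

The next theorem shows that Eq. (2) is close to necessary for absorption. Its proof is in Appendix B.

**Theorem 3.** *Suppose that $P(y=0\mid x)\ge\eta$ for every $x$ and that $m/T\le c\eta n/\Lambda^2$. With probability at least $1-C/n$, the TM has no absorbing state.*

**Remark 3.** *The collapse is caused by the training, since accurate absorbing states exist under Eq. (2) whenever the training inputs are distinct. Split each positive pattern of the operator according to the first $\lceil\log_2(n\Lambda)\rceil$ irrelevant bits. Discard the pieces that fire on a negative sample, and add the full conjunction describing each positive sample. Use $T$ copies of each of these $O(n\Lambda)$ clauses, and make the rest contradictory. This state fits the training set. It errs only if a new input matches a training input on all the splitting bits, which has probability at most $1/\Lambda$.*

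## 5 Analysis under Correct Labels

With correct labels, a small ratio $m/T$ guarantees generalization.

**Theorem 4.** *Let $y=f(x)$, where $f$ is a disjunction of $e_f$ conjunctions, and let $m\ge e_fT$. The TM is almost surely absorbed. With probability at least $1-C/n$, every absorbing state has test error at most*
$$C\Lambda^3\,\frac{m/T}{n}$$
*when $Th=\lceil T/2\rceil$.*

The proof is in Appendix B. Because the bound covers every absorbing state, one might expect training to do much better. After all, $O(\ln q)$ samples are enough to select an accurate function of $k$ bits. The next theorem shows that training does not do better.

**Theorem 5.** *For every $\mu\in(0,1)$ there is an $s_0$ with the following property, and $s_0=2$ is valid if $\mu\le10^{-5}$. Let $n\to\infty$ with $s\ge s_0$, $m\le q^\mu$, and Eq. (2). Let $z$ be a new vector of irrelevant bits. Whether or not the labels are correct, the following hold with probability $1-o(1)$.*

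1. *At every step of training, $v(x,z)$ is the same for all $x\in\{0,1\}^k$.*
2. *If also $Ts\Lambda=o(n)$, the TM is absorbed with $v(x,z)\ge T$ for all $x$.*

The full proof is in Appendix C, and the idea is as follows. A clause fires only after it has lost nearly all its literals. By then its relevant literals have sunk into the excluded states. Any feedback that lifts them back also lifts many irrelevant literals. The TM is absorbed before it can lose those again.

**Remark 4.** *By part 1, neither early stopping nor any choice of $Th$ does asymptotically better than a constant prediction. Together, Theorems 4 and 5 show that, with polynomially many irrelevant bits, the TM needs about $m/T$ samples, up to the factors in Eq. (2). This is so even for the 1-bit Identity operator.*

## 6 Insights for Practical Usage

The ratio $m/T$ has two roles. It must be large enough to represent the operator, and it also measures how much training data the TM needs. Adding clauses while keeping $T$ fixed is therefore not harmless. Increasing both in proportion leaves the bound of Theorem 4 unchanged.

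Fast absorption is not evidence of learning. In Theorem 5, training ends with no training errors although the vote ignores every relevant bit.

The benchmark configurations collected by Thambawita et al. (2026, Table 2) use at most 40 clauses per unit of $T$. This is far below our threshold, and our results predict no collapse for them.

## 7 Conclusions

On a finite training set, irrelevant bits let the TM converge despite wrong labels once $m/T$ is somewhat larger than $n$. The resulting classifier is almost constant. With enough irrelevant bits, the same threshold separates learning from failure under correct labels.

Three cases remain open: the window between our upper and lower bounds on the threshold, correct labels above the threshold when $m$ exceeds the range of Theorem 5, and TMs with clauses of both polarities.

## A Proof of Lemma 3

Let $L=\lceil\log_2n\rceil+3$ and $\beta=1/(20L)$. For large $C_1$, we have $L^2\le d/20$ and $k/d\le\beta/2$.

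**The training set.** With probability at least $1-1/n$, the following hold for every positive sample $i$ and every $i'\ne i$.

- At least a fraction $1/2-\beta$ of the pool is true on $X_i$.
- At most a fraction $1/4+\beta$ of the pool is true on both $X_i$ and $X_{i'}$.

Indeed, each fraction is an average of $d$ terms in $[0,1]$, one per bit. The $q$ irrelevant terms are independent, with mean $1/2$ in the first case and at most $1/4$ in the second. Hoeffding's inequality bounds the total failure probability by $2n^2e^{-q\beta^2/2}\le1/n$.

**Free clauses of length $L$.** Given that $F_j(K)$ has $L$ literals, they form a uniform $L$-subset of the pool. The clause is then private to $i$ with probability at least
$$\Big(\frac12-\beta-\frac LD\Big)^L-n\Big(\frac14+\beta\Big)^L\ge2^{-L}\Big(\frac45-\frac{e^{1/5}}8\Big)\ge2^{-L-1}.\tag{4}$$

**Choice of $K$.** Let $\kappa=1/(2s-1)\le1/3$, so that $1-1/s=(1-\kappa)/(1+\kappa)$. Since $d>(1+\kappa)L$, there is an integer $K\ge1$ with
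$$\lambda:=d(1-1/s)^K=aL,\qquad|a-1|\le\kappa.$$
As $\lambda\ge1$, we have $K\le K_*$.

The length of $F_j(K)$ is binomial with parameters $D$ and $\lambda/D$. Using $L^2\le D/20$ and $L!\le e\sqrt L(L/e)^L$, it equals $L$ with probability at least
$$\Big(1-\frac LD\Big)^L\frac{\lambda^L}{L!}\,e^{-\lambda-\lambda^2/D}\ge\frac{e^{-L(a-1-\ln a)}}{2e\sqrt L}.\tag{5}$$
For $s\ge2$,
$$a-1-\ln a\le\frac{\kappa^2}{2(1-\kappa)}=\frac1{4(2s-1)(s-1)}\le\frac1{3s^2}\le\frac{\ln2}{2s^2}.$$
The product of the bounds in Eqs. (4) and (5) is therefore at least $2^{-\gamma L}/(4e\sqrt L)\ge c\,n^{-\gamma}/\sqrt{\ln n}$. ■

## B Proofs of Theorems 3 and 4

In this appendix, let $L=\lceil2\log_2n\rceil$ and $r_0=\lceil2\log_2(4q)\rceil$. A clause is *short* if it includes at most $L$ irrelevant literals, and *long* otherwise. The set $\mathcal S$ of short clauses contains the zero function, and
$$\ln|\mathcal S|\le2k\ln2+L\ln(2q+1)\le C\Lambda^2.$$

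**Lemma 5.** *Each long clause fires on a new input with probability at most $n^{-2}$. With probability at least $1-n^{-2}$, every long clause fires on fewer than $r_0$ training samples.*

**Proof:** A long clause that can fire contains $L$ literals on distinct irrelevant bits, which gives the first claim. Since $n\le2^{L/2}$, the probability that some such $L$ literals are all true on some $r_0$ samples is at most
$$(2q)^Ln^{r_0}2^{-r_0L}\le\big(2q\,2^{-r_0/2}\big)^L\le n^{-2}.\qquad■$$

### B.1 Proof of Theorem 3

Condition on the training inputs, and let $r_1=(\ln|\mathcal S|+\ln n)/\eta$. A fixed clause that fires on at least $r_1$ samples fires on no negative sample with probability at most $e^{-\eta r_1}$.

Take a union bound over $\mathcal S$ and apply Lemma 5. With probability at least $1-2/n$, every clause that fires on no negative sample fires on at most $C\Lambda^2/\eta$ samples.

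With probability at least $1-C/n$, there are at least $c_0n/2$ positive samples. Counting the votes of a fitting state then gives $Cm\Lambda^2/\eta\ge Tc_0n/2$. This contradicts the assumption when $c$ is small. ■

### B.2 Proof of Theorem 4

**Absorption.** Zhang et al. (2026) state convergence results of this kind for fresh samples. For completeness, we give an argument for a finite training set.

Let $G_1,\dots,G_m$ be conjunctions from the formula for $f$, with each appearing at least $T$ times. Write $a_{j,l}$ for the state of literal $l$ in clause $j$, and define
$$\Phi=\sum_j\sum_{l\in G_j}\max(0,1-a_{j,l}),\qquad\Psi=\sum_{j,l}a_{j,l}.$$

Suppose that clause $j$ fires on a negative sample. Some literal of $G_j$ is false on that sample and is excluded from clause $j$. Type II feedback to clause $j$ from this sample decreases $\Phi$.

Suppose instead that a positive sample has fewer than $T$ votes. For some $j$, $G_j$ fires on it but clause $j$ does not. Clause $j$ thus includes a literal outside $G_j$. Since $0<u_1\le1/2$, with positive probability this is the only TA that moves in the next step. That preserves $\Phi$ and decreases $\Psi$.

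From every non-absorbing state, $(\Phi,\Psi)$ can therefore decrease lexicographically. An absorbing state is reachable from every state of the finite chain, so absorption is almost sure.

**Test error.** Let $\tau=T/m$ and $J=\lceil96\tau^{-1}\ln n\rceil$. For an average $\hat g$ of $J$ members of $\mathcal S$, define
$$A(\hat g)=\{y=1,\ \hat g(X)<5\tau/8\}\cup\{y=0,\ \hat g(X)>0\}.$$
Let $P_n$ denote frequency in the training set. For a fixed event $A$, the probability that $P_n(A)<P(A)/2$ is at most $e^{-nP(A)/8}$. Hence, with probability at least $1-1/n$, all such averages satisfy
$$P(A(\hat g))\le2P_n(A(\hat g))+\frac{8(J\ln|\mathcal S|+\ln n)}n.\tag{6}$$

Assume Eq. (6) and the conclusion of Lemma 5, and take any fitting state. Replace its long clauses by zero, and let $g$ be the average of the resulting $m$ functions. Let $\hat g$ be the average of $J$ of them, drawn uniformly with replacement. At each fixed input, Chernoff's bounds show that each of the following implications fails with probability at most $e^{-\tau J/96}\le1/n$:
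$$g\ge\tfrac{3\tau}4\Rightarrow\hat g\ge\tfrac{5\tau}8,\qquad g<\tfrac\tau2\Rightarrow\hat g<\tfrac{5\tau}8,\qquad g\ge\tfrac\tau4\Rightarrow\hat g>0.$$

Every negative training sample has $\hat g=0$. The long clauses cast at most $mr_0$ votes on the training set, so all but $4r_0/\tau$ positive samples have $g\ge3\tau/4$. Averaging over $\hat g$ gives
$$E\,P_n(A(\hat g))\le\frac1n+\frac{4r_0}{\tau n}.$$

On a new input, the long clauses cast at least $T/4$ votes with probability at most $4/(\tau n^2)$, by Markov's inequality. Outside this event, an error requires either $y=1$ and $g<\tau/2$, or $y=0$ and $g\ge\tau/4$. The test error is therefore at most
$$E\,P(A(\hat g))+\frac1n+\frac4{\tau n^2}.$$
By Eq. (6), this is at most $C\Lambda^3/(\tau n)$. ■

## C Proof of Theorem 5

Choose $0<\epsilon\le1/40$ and then $s_0\ge2$ so that
$$\mu+3\epsilon+\epsilon\ln(1/\epsilon)<1,\qquad\mu<\epsilon^2(s_0-1)/9.\tag{7}$$
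For $\mu\le10^{-5}$, the values $\epsilon=1/40$ and $s_0=2$ work. The assumptions give $n\le m\le d^\mu$, so $d\to\infty$. Put
$$K_0=\lfloor(1-\epsilon)K_*\rfloor,\quad K_1=\lfloor(1+\epsilon)K_*\rfloor,\quad H=\lceil\epsilon\ln d\rceil,\quad h=\min(H,N).$$

### C.1 Four Events

We show that, with probability $1-o(1)$, the following hold for all clauses $j$ simultaneously.

**(a)** *For each training input, and for the new vector $z$, $F_j(K_0)$ contains an irrelevant literal that is false on it.*

Under either initialization, each irrelevant bit independently supplies such a literal with probability at least $\frac12(1-1/s)^{K_0}\ge d^{\epsilon-1}/2$. The failure probability is at most $m(n+1)\exp(-qd^{\epsilon-1}/2)=o(1)$.

**(b)** *Clause $j$ receives at most $K_1$ Type I feedbacks in the entire run.*

Let $R_j$ be its running count of Type I feedbacks, let $U$ be the running sum of $u_1$ over rounds, and let $\theta=\epsilon/3$. By Lemmas 2 and 3, with probability $1-o(1)$ we always have $U<K_*+3\sqrt{K_*}\le(1+\theta)K_*$.

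The process $\exp(\theta R_j-(e^\theta-1)U)$ is a nonnegative supermartingale starting at 1. If $R_j>K_1$ and $U\le(1+\theta)K_*$, its exponent is at least
$$\big(\theta(1+3\theta)-(e^\theta-1)(1+\theta)\big)K_*\ge\theta^2K_*.$$
By the maximal inequality and Eq. (7), this happens for some clause with probability at most $md^{-\epsilon^2(s-1)/9}=o(1)$.

**(c)** *Every relevant literal of clause $j$ has at least $H$ downs among its first $K_0$ coins.*

Let $Y$ be this number of downs. Markov's inequality applied to $\epsilon^Y$ gives
$$P(Y<H)\le\epsilon^{-(H-1)}\Big(1-\frac1s\Big)^{K_0}\Big(1+\frac\epsilon{s-1}\Big)^{K_0}\le d^{\epsilon\ln(1/\epsilon)}\cdot2d^{\epsilon-1}\cdot d^{2\epsilon}.$$
By Eq. (7), the sum over all $2km$ relevant TAs is $o(1)$.

**(d)** *For every set $I$ of at most $H$ training samples, clause $j$ has an irrelevant literal that*

- *is true on the positive samples of $I$, and false on the negative samples of $I$ and on $z$;*
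- *starts in state 1;*
- *has exactly $H$ downs among its first $K_0$ coins, and none among coins $K_0+1,\dots,K_1$.*

Fix $j$, $I$ and the labels, and consider the non-negated literal of one irrelevant bit. The first two requirements hold with probability at least $2^{-H-2}$. Under (E), the second says that the literal is false on the negative sample $i_0$, which is compatible with the first.

For large $d$, we have $K_0/(2Hs)\ge1/(5\epsilon)\ge e^2$. All three requirements therefore hold with probability at least
$$2^{-H-2}\binom{K_0}Hs^{-H}\Big(1-\frac1s\Big)^{K_1}\ge\frac14\Big(\frac{K_0}{2Hs}\Big)^Hd^{-1-\epsilon}\ge\frac{d^{\epsilon-1}}4.$$
These events are independent across the $q$ bits. The failure probability is at most $m(n+1)^H\exp(-qd^{\epsilon-1}/4)$. This is $o(1)$, because $m(n+1)^H=\exp(O(\ln^2d))$.

### C.2 Completion of the Proof

Assume (a)–(d). Call a feedback of either type a *hit* if the clause fires on the sample that causes it. TAs rise only at hits.

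By (a) and induction, a clause that has received at most $K_0$ Type I feedbacks has had no hit and equals its free clause. During this period it outputs 0 on $(x,z)$ for every $x$. Just after its $K_0$-th Type I feedback, (c) shows that all its relevant TAs are in states at most
$$\max(1-H,\,1-N)=1-h.$$
At any later time there are two cases.

**Case 1: The clause has had fewer than $h$ hits.** All its relevant TAs are in states at most 0. Its output therefore does not depend on $x$.

**Case 2: The clause has had at least $h$ hits.** Let $I$ be the set of samples that caused the first $h$ hits, and take the literal supplied by (d). Its state just after the $K_0$-th Type I feedback is exactly $1-h$. By (b) and (d), it meets no further down coin, so it is never lowered again.

Each of the first $h$ hits raises this literal, since it is true at the Type I hits and false at the Type II hits. It is therefore included. As it is false on $z$, the clause outputs 0 on $(x,z)$ for every $x$.

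Thus no clause output on $(x,z)$ ever depends on $x$, which proves part 1.

For part 2, complete $z$ to a new sample $(x,z,y)$. Let $\mathcal B'$ be the event that the TM fails to be absorbed with $v(x',z)\ge T$ for all $x'$. This event is independent of $(x,y)$. By part 1, it differs from the event $\mathcal B$ of Lemma 4 with probability $o(1)$. Consequently,
$$c_0P(\mathcal B')\le P(\mathcal B',\,y=1)\le\frac{CTs\Lambda}n+o(1)=o(1).\qquad■$$
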